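# A short proof of posterior concentration in a stochastic block model with two unequal communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Waaij and Kleijn gave finite-sample bounds for posterior recovery of two communities of unknown sizes in a stochastic block model. We derive their exact and almost-exact recovery theorems, with smaller bounds, from a single inequality. Its proof applies the arithmetic–geometric mean inequality to the denominator in Bayes's formula. It needs no test functions and no external results. Two hypotheses of the original statement must be corrected, and we show why.

## 1. Community recovery in random graphs

In a stochastic block model (Holland, Laskey and Leinhardt, 1983), hidden vertex labels determine the edge probabilities of a random graph, and one tries to infer the labels from the graph. For two classes of equal size the limits of this task are known. With edge probabilities $p_n=a\log n/n$ inside classes and $q_n=b\log n/n$ across them, the threshold for recovering every label is $(\sqrt a-\sqrt b)^2=2$ (Abbe, Bandeira and Hall, 2016; Mossel, Neeman and Sly, 2016).

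Van Waaij and Kleijn (2021), cited below as [WK], study the posterior when the class sizes are arbitrary and unknown. Their main result, Theorem 4.1, bounds the expected posterior mass of all wrong assignments. Their Theorem 4.2 bounds the mass of assignments far from the truth. Their confidence sets and tests rest on these two bounds.

The proof in [WK] proceeds through testing. It builds a likelihood ratio test against each wrong assignment and bounds its errors by a Hellinger transform, computed from binomial generating functions. It then combines the tests and passes to the posterior with a lemma of Kleijn (2021). Six auxiliary lemmas handle the resulting sums and the priors. The later proofs of Kleijn and van Waaij (2021) and Alaluusua and Leskelä (2022), whose recovery theorems concern the uniform prior, also construct tests and invoke Kleijn's lemma.

Here we bound the posterior directly, keeping only two terms of its denominator. This removes the testing argument. It also produces a factor $\frac12$, which lets us replace the whole sum over wrong assignments by its leading term. The result is one inequality, Proposition 2.1, from which both theorems follow by substitution. Each prior is treated in a few lines.

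The ingredients have precedents. Using square roots of likelihood ratios in place of tests is the idea of Walker (2004); see also Choi and Ramamoorthi (2008). The comparison of means that we use is familiar from bounds on the Bayes error in binary classification, for example in Berisha et al. (2014). Grouping assignments by distance and computing their Hellinger affinities is common to all the block model proofs above, and a comparison with the exponential series appears in Kleijn and van Waaij (2018). Our contribution is the shorter route and the cleaner bounds it gives.

Section 2 states the basic inequality and Section 3 describes the priors. Section 4 gives the recovery theorems and compares them with the originals. Section 5 records the consequences for confidence sets and testing. Complete proofs are in Appendix A.

## 2. The two-community model

Fix $n\ge2$ and $p_n,q_n\in(0,1)$. An *assignment* is a label vector $\theta\in\{0,1\}^n$, where $\theta$ and $1-\theta$ are identified. ([WK] equivalently choose one vector from each pair.) Let $\Theta_n$ be the set of assignments. Let $\Theta_{n,m}$ consist of those whose smaller class has $m$ vertices, for $0\le m\le\lfloor n/2\rfloor$.

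The distance $d(\theta,\eta)$ is the least number of labels that must be switched to turn $\theta$ into $\eta$. If the label vectors differ in $h$ places, then
$$d(\theta,\eta)=h\wedge(n-h)\le n/2 .$$

Under $P_\theta$ the edges of the observed graph $X^n$ are independent. Distinct vertices $u,v$ are joined with probability $p_n$ if $\theta_u=\theta_v$, and with probability $q_n$ otherwise. We write $f_\theta(x)=P_\theta(X^n=x)$, and $P_\theta$ also denotes expectation. A prior mass function $\pi>0$ on $\Theta_n$ gives the posterior
$$\Pi(\{\eta\}\mid x)=\frac{\pi(\eta)f_\eta(x)}{\sum_{\zeta\in\Theta_n}\pi(\zeta)f_\zeta(x)} .\tag{1}$$

From now on $\theta$ is the true assignment, which may be any element of $\Theta_n$. Put
$$\rho=\sqrt{p_nq_n}+\sqrt{(1-p_n)(1-q_n)},\qquad \lambda=n\rho^{n/2},\qquad M=\max_{\eta\in\Theta_n}\frac{\pi(\eta)}{\pi(\theta)}\ge1 .$$
The arithmetic–geometric mean inequality (AM–GM), applied to the second term of $\rho$, gives $\rho\le1-\frac12(\sqrt{p_n}-\sqrt{q_n})^2$. Hence $\rho\le 1$ and
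$$-\log\rho\ \ge\ \tfrac12\bigl(\sqrt{p_n}-\sqrt{q_n}\bigr)^2. \tag{2}$$

**Proposition 2.1.** *For every integer $k\ge1$,*
$$P_\theta\,\Pi\bigl(\{\eta:d(\theta,\eta)\ge k\}\mid X^n\bigr)\ \le\ \sqrt M\;\frac{\lambda^k}{k!}.$$

See Appendix A.1 for the proof.

## 3. Priors

We use the three priors of [WK], each with the constant $g\ge0$ that they assign to it.

**Example 3.1.** The labels are independent Bernoulli$(r)$ variables, with $r\in(0,1)$ fixed. For $\theta\in\Theta_{n,m}$,
$$\pi(\theta)=r^m(1-r)^{n-m}+r^{n-m}(1-r)^m. \tag{3}$$
Take any $g\ge\bigl|\log\frac r{1-r}\bigr|$. The choice $r=\frac12$ gives the uniform prior, for which $M=1$.

**Example 3.2.** The parameter $r$ in (3) is drawn from a beta$(\sigma,\tau)$ distribution, with $\sigma,\tau>0$. Writing $B$ for the beta function,
$$\pi(\theta)=\frac{B(m+\sigma,\,n-m+\tau)+B(n-m+\sigma,\,m+\tau)}{B(\sigma,\tau)}. \tag{4}$$
Take $g=2+2\log2$. For this prior we assume
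$$n\ \ge\ n_0:=\sigma+\tau-2+\frac{2\log B(\sigma,\tau)}{1+\log 2}. \tag{5}$$
Section 4.1 explains why a lower bound on $n$ is needed.

**Example 3.3.** The size $m$ is uniform on $\{0,\dots,\lfloor n/2\rfloor\}$, and given $m$ the assignment is uniform on $\Theta_{n,m}$. Take $g=1+\log2$.

**Lemma 3.4.** *In each of the three examples, $M\le e^{gn/2}$.*

This is proved in Appendix A.2.

## 4. Posterior concentration at the true assignment

### 4.1. Exact recovery

**Theorem 4.1.**

*(i) Let the prior be uniform. If $-\log\rho\ge\alpha_n\log n/n$, then*
$$P_\theta\,\Pi(\Theta_n\setminus\{\theta\}\mid X^n)\le n^{1-\alpha_n/2}. \tag{6}$$
*In particular, the left side tends to zero if $(\alpha_n-2)\log n\to\infty$. For $p_n=a_n\log n/n$ and $q_n=b_n\log n/n$, it tends to zero if*
$$\bigl((\sqrt{a_n}-\sqrt{b_n})^2-4\bigr)\log n\to\infty. \tag{7}$$

*(ii) Let the prior and $g$ be as in Example 3.1, 3.2 or 3.3. If $-\log\rho\ge c$, then*
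$$P_\theta\,\Pi(\Theta_n\setminus\{\theta\}\mid X^n)\le n\,e^{-(2c-g)n/4}. \tag{8}$$

The proof is in Appendix A.3.

Each assertion implies its counterpart in [WK, Theorem 4.1]. The bounds given there in place of (6) and (8) are the larger quantities
$$2\,n^{1-\alpha_n/2}\,e^{n^{1-\alpha_n/2}}\qquad\text{and}\qquad 2\sqrt2\,n\,e^{-(2c-g)n/4}\,e^{ne^{-cn/2}} .$$
Their version of (7) is more restrictive, since it also subtracts $a_nb_n\log n/(2n)$ inside the outer bracket. The constant $4$ in (7) is that of [WK]. By a finer summation, Alaluusua and Leskelä (2022) lower it to any constant above $2$; we do not pursue that refinement.

**Remark (two corrections).** The second part of [WK, Theorem 4.1] is false as printed, for two reasons.

First, its hypothesis reads $c\ge-\log\rho$. This is a misprint for $c\le-\log\rho$. Otherwise, letting $c\to\infty$ would bound a positive number by zero.

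Second, it places no restriction on $n$ for the beta prior. Fix edge probabilities with $c=-\log\rho>2$. Fix $n$ so large that the claimed bound is below $\frac12$, and let $\theta$ have two non-empty classes. Now let $\sigma=\tau\downarrow0$. The beta law tends to $\frac12(\delta_0+\delta_1)$, so the prior tends to the point mass at the assignment with a single class. All likelihoods are positive, so the posterior has the same limit for every graph. The left side of (8) therefore tends to $1$, while the claimed bound does not change.

The proof in [WK] does assume $n\ge\sigma+\tau-2$, in their Lemma D.6, but the example above satisfies that condition. When $\sigma,\tau\ge1$ we have $B(\sigma,\tau)\le1$, so their condition implies (5). For $\sigma=\tau=1$ and for $\sigma=\tau=\frac12$, condition (5) holds for every $n$. Finally, for $n<n_0$, inequality (12) below shows that (8) and (9) still hold with the extra factor $(2e)^{(n_0-n)/4}$.

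### 4.2. Almost-exact recovery

**Theorem 4.2.** *Let the prior and $g$ be as in Example 3.1, 3.2 or 3.3. Suppose that $k_n\ge\alpha_nn>0$ and $-\log\rho\ge\beta_n/n$, and put*
$$t_n=\alpha_nn\,\bigl(\log\alpha_n+\beta_n/2-1\bigr).$$
*Then*
$$P_\theta\,\Pi\bigl(\{\eta:d(\theta,\eta)\ge k_n\}\mid X^n\bigr)\le e^{gn/4-t_n}. \tag{9}$$
*For $p_n=c_n/n$ and $q_n=d_n/n$, one may take any $\beta_n\le\frac12(\sqrt{c_n}-\sqrt{d_n})^2$.*

The proof is in Appendix A.4.

The first bound of [WK, Theorem 4.2] is $2\sqrt2\,e^{gn/4-t_n/4}$. It exceeds $1$ when $t_n\le0$ and exceeds the bound in (9) when $t_n>0$, so it follows in both cases. Their second bound is the special case $\beta_n=\frac12(\sqrt{c_n}-\sqrt{d_n})^2-c_nd_n/(4n)$.

If $\beta_n\to\infty$, the choice $\alpha_n=\beta_n^{-1/2}$ gives $\alpha_n\to0$ and $t_n/n\to\infty$. Thus, for all three priors, the posterior recovers all but a vanishing fraction of the labels whenever $(\sqrt{c_n}-\sqrt{d_n})^2\to\infty$.

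## 5. Confidence sets and posterior odds

The applications in Sections 5 and 6 of [WK] follow from Markov's inequality. Write $\varepsilon_k=\sqrt M\,\lambda^k/k!$ for integers $k\ge1$.

**Corollary 5.1.**

*(i) Let $D(X^n)\subseteq\Theta_n$ have posterior mass at least $1-\gamma>0$. Let $C(X^n)$ be the set of assignments at distance less than $k$ from $D(X^n)$, so that $C=D$ when $k=1$. Then*
$$P_\theta\bigl(\theta\in C(X^n)\bigr)\ge1-\frac{\varepsilon_k}{1-\gamma}.$$

*(ii) Let $H_0,H_1\subseteq\Theta_n$ be disjoint with $\theta\in H_0$, and let $F=\Pi(H_1\mid X^n)/\Pi(H_0\mid X^n)$. Then for every $t>0$,*
$$P_\theta(F>t)\le(1+1/t)\,\varepsilon_1 .$$

See Appendix A.5.

## Appendix A. Proofs

### A.1. Proof of Proposition 2.1

Let $d(\theta,\eta)=j\ge1$. Then $\eta$ arises from $\theta$ by switching the labels on a set $A$ of $j\le n/2$ vertices. By AM–GM, the denominator in (1) is at least
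$$\pi(\theta)f_\theta(x)+\pi(\eta)f_\eta(x)\ \ge\ 2\sqrt{\pi(\theta)f_\theta(x)\,\pi(\eta)f_\eta(x)} .$$
Therefore
$$P_\theta\,\Pi(\{\eta\}\mid X^n)=\sum_xf_\theta(x)\,\Pi(\{\eta\}\mid x)\ \le\ \frac{\sqrt M}2\sum_x\sqrt{f_\theta(x)f_\eta(x)} . \tag{10}$$

By independence, the last sum is a product with one factor for each pair of vertices. A pair with exactly one vertex in $A$ has edge probability $p_n$ under one assignment and $q_n$ under the other, so its factor is $\rho$. Every other pair has the same edge probability under both, so its factor is $1$. The sum thus equals $\rho^{j(n-j)}$, which is at most $\rho^{jn/2}$. There are at most $n^j/j!$ sets $A$ of size $j$, so
$$P_\theta\,\Pi\bigl(\{\eta:d(\theta,\eta)\ge k\}\mid X^n\bigr)\ \le\ \frac{\sqrt M}2\sum_{j\ge k}\frac{\lambda^j}{j!}. \tag{11}$$

If $\lambda^k\ge k!$, the proposition holds because its right side is at least $1$. Otherwise $\lambda<(k!)^{1/k}\le(k+1)/2$, by AM–GM. Each term of the series in (11) is then at most half the preceding one, so the series is at most $2\lambda^k/k!$. ∎

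### A.2. Proof of Lemma 3.4

*Example 3.1.* The two terms of (3) are the probabilities of the label vectors $\theta$ and $1-\theta$. Switching one label multiplies each by at most $e^g$. Every $\eta$ is reached from $\theta$ in at most $n/2$ switches, so $M\le e^{gn/2}$.

*Example 3.2.* Put $N=n+\sigma+\tau-2>0$. Both terms in the numerator of (4) have the form $B(y,z)$ with $y+z-2=N$. Applying AM–GM to the integrands and then restricting to $r\in[\frac14,\frac34]$ gives
$$B(y,z)=\frac{B(y,z)+B(z,y)}2\ \ge\ \int_0^1\bigl(r(1-r)\bigr)^{N/2}\,dr\ \ge\ \frac12\Bigl(\frac3{16}\Bigr)^{N/2}.$$
Since $16/3<2e$,
$$M\le\frac1{\pi(\theta)}\le B(\sigma,\tau)\,(2e)^{N/2}=(2e)^{(n+n_0)/2}. \tag{12}$$
For $n\ge n_0$ this is at most $(2e)^n=e^{gn/2}$.

*Example 3.3.* A ratio of two prior masses has the form $|\Theta_{n,m}|/|\Theta_{n,m'}|$. Hence $M\le2^n\le(2e)^{n/2}=e^{gn/2}$. ∎

### A.3. Proof of Theorem 4.1

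Apply Proposition 2.1 with $k=1$.

In (i), $M=1$ and $\lambda\le n^{1-\alpha_n/2}$, which gives (6). By (2) we may take $\alpha_n=\frac12(\sqrt{a_n}-\sqrt{b_n})^2$, and then (7) says that $(\alpha_n-2)\log n\to\infty$.

In (ii), $\lambda\le ne^{-cn/2}$, and $\sqrt M\le e^{gn/4}$ by Lemma 3.4. This gives (8). ∎

### A.4. Proof of Theorem 4.2

If $t_n\le0$, the right side of (9) is at least $1$. If $t_n>0$, then $s=e^{1-\beta_n/2}/\alpha_n<1$. Take $k=\lceil k_n\rceil\ge\alpha_nn$. Since $k!\ge(k/e)^k$ and $\lambda\le ne^{-\beta_n/2}$,
$$\frac{\lambda^k}{k!}\le\Bigl(\frac{e\lambda}k\Bigr)^k\le s^k\le s^{\alpha_nn}=e^{-t_n}.$$
Proposition 2.1 and Lemma 3.4 now give (9). The last assertion follows from (2). ∎

### A.5. Proof of Corollary 5.1

Let $Z_k=\Pi(\{\eta:d(\theta,\eta)\ge k\}\mid X^n)$, so that $P_\theta Z_k\le\varepsilon_k$.

In (i), if $\theta\notin C(X^n)$, then every point of $D(X^n)$ is at distance at least $k$ from $\theta$, so $Z_k\ge1-\gamma$. In (ii), we have $F\le Z_1/(1-Z_1)$, so $F>t$ forces $Z_1>t/(1+t)$. Markov's inequality gives both claims. ∎

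## References

Abbe, E., Bandeira, A. S. and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* **62**, 471–487.

Alaluusua, K. and Leskelä, L. (2022). Consistent Bayesian community recovery in multilayer networks. arXiv:2202.05823.

Berisha, V., Wisler, A., Hero, A. O. and Spanias, A. (2014). Empirically estimable classification bounds based on a new divergence measure. arXiv:1412.6534.

Choi, T. and Ramamoorthi, R. V. (2008). Remarks on consistency of posterior distributions. *IMS Collections* **3**, 170–186.

Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: First steps. *Social Networks* **5**, 109–137.

Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* **49**, 182–202.

Kleijn, B. J. K. and van Waaij, J. (2018). Recovery, detection and confidence sets of communities in a sparse stochastic block model. arXiv:1810.09533, version of October 2018.

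Kleijn, B. J. K. and van Waaij, J. (2021). Confidence sets in a sparse stochastic block model with two communities of unknown sizes. arXiv:2108.07078.

Mossel, E., Neeman, J. and Sly, A. (2016). Consistency thresholds for the planted bisection model. *Electron. J. Probab.* **21**.

[WK] van Waaij, J. and Kleijn, B. J. K. (2021). Uncertainty quantification and testing in a stochastic block model with two unequal communities. arXiv:2105.08478.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028–2043.
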